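# A Short Analysis of Quantum Differentially Private Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Hsieh, Liu, You and Tao proposed a quantum differentially private (QDP) Lasso estimator with utility $\tilde O((N\epsilon)^{-2/3})$ and runtime $\tilde O(N^{5/2}\epsilon^2)$ on $N$ points in dimension $d$. We give a short proof of their theorem and improve the bounds in its formal version. The proof uses only amplitude amplification and Hoeffding's inequalities. The estimator begins with an examination of its parameters, and the utility bound follows from this examination in one line. Their informal statement omits the examination, and without it the statement is false, because $\Omega(\sqrt d)$ queries are necessary. We also show that this dependence on $d$ is sufficient.

## I. Introduction

A quantum learning algorithm that handles sensitive records should be fast, accurate and differentially private (DP). Sparse regression is a basic test of whether these goals can be met together.

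Let $D=\{\mathbf X\in[-1,1]^{N\times d},\ \mathbf y\in[-1,1]^N\}$ be a dataset with rows $(\mathbf X_i,y_i)$. The Lasso minimizes
$$\mathcal L(\theta)=\frac1{2N}\|\mathbf X\theta-\mathbf y\|_2^2\quad\text{over}\quad \mathcal C=\{\theta\in\mathbb R^d:\|\theta\|_1\le1\}.$$
Write $\mathcal L^*$ for the minimum. The utility of a random output $\theta$ is $R_{\mathcal L}=\mathbb E\,\mathcal L(\theta)-\mathcal L^*$.

The QDP Lasso of Du et al. [1, Alg. 4] is a Frank–Wolfe iteration that samples a vertex of $\mathcal C$ at each step. Its public parameters are the number of iterations $T$, the privacy parameters $(\epsilon,\delta)$, an error threshold $\varsigma$, and a Lipschitz constant $L_1$ of $\mathcal L$. It aborts unless they pass the *examination*
$$L_1<\lambda_0\ln(1/\varsigma),\qquad\text{where}\quad\lambda_0=\frac{8\sqrt{2T\ln(1/\delta)}}{\epsilon N}.\tag{1}$$

**Contributions.** We reprove the main theorem of [1] in the same input model.

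**Definition 1 (Input model).** The oracles $O_{\mathbf X}$ and $O_{\mathbf y}$ return $\mathbf X_{ij}$ and $y_i$ at unit cost, and accept queries in superposition.

**Theorem 1 (Informal; see Theorems 4 and 5).** *The QDP Lasso is $(\epsilon,\delta)$-DP. Take $T\approx(N\epsilon)^{2/3}$ and any $\varsigma=\Omega(1/T)$. Whenever the estimator does not abort, it has utility $\tilde O((N\epsilon)^{-2/3})$ and runtime $\tilde O(N^{5/2}\epsilon^2)$.*

Condition (1) is part of the algorithm in [1], although the theorems there do not display it. No proof can remove it.

**Theorem 2 (Informal; see Theorems 3 and 6).** *Attaining utility $\tilde O((N\epsilon)^{-2/3})$ on all datasets requires $\Omega(\sqrt d)$ queries. An $(\epsilon,\delta)$-DP algorithm attains it in runtime $\tilde O(N^{5/3}\epsilon^{2/3}\sqrt d)$.*

Three observations shorten the proof of Theorem 1.

- **Utility needs no optimization theory.** Under (1), every point of $\mathcal C$ has the claimed utility. In fact the constant output $0$ proves the bare existence of a fast, private and accurate estimator. We prove the theorem for the $T$-step sampling estimator.
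- **The sampler needs no quantum estimation.** An average over randomly chosen rows gives the sampling accuracy specified in [1]. This replaces Lemmas 1 and 4–7 of [1] and the quantum inner-product routine behind them.
- **Privacy needs no error analysis.** The acceptance probabilities of this sampler are themselves insensitive to any one row.

Table I compares the formal bounds. Here $C_f$ is the curvature parameter of [1], and $T\approx(C_fN\epsilon)^{2/3}$.

**Table I.** Bounds up to logarithmic factors.

| | Condition | Utility | Runtime |
|---|---|---|---|
| [1, Thm. 5] | (1), $\varsigma<L_1$ | $C_f^{1/3}(N\epsilon)^{-2/3}+\varsigma+L_1$ | $T^3\sqrt N/\varsigma$ |
| Theorem 5 | (1), $\varsigma<L_1$ | $C_f^{1/3}(N\epsilon)^{-2/3}$ | $T^2\sqrt N/\varsigma$ |
| Theorem 6 | no examination | $(N\epsilon)^{-2/3}$ | $N^{5/3}\epsilon^{2/3}\sqrt d$ |

## II. Related work

The work closest to ours concerns quantum regression and sampling, and private learning.

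*Quantum regression and sampling.* We know of no proof of Theorem 1 other than that of [1]. Chen and de Wolf [2] solve the non-private Lasso to accuracy $\gamma$ in time $\tilde O(\sqrt d/\gamma^2)$. They also prove an $\Omega(\sqrt d/\gamma^{1.5})$ query bound by hiding columns in the data. Theorem 3 is the one-column case of that idea, scaled by $L_1$. Combining rejection sampling with amplitude amplification is standard [3], [4], and Section VI uses the Gibbs sampler of van Apeldoorn and Gilyén [4].

*Private learning.* Private Frank–Wolfe and its rate are due to Talwar, Thakurta and Zhang [5]. The vertex distribution is the exponential mechanism [6], which is also used for private Frank–Wolfe in [7]. Our composition step is the bounded-range argument of [8], [9], in the form based on Hoeffding's lemma [10]. Our sensitivity calculation is a version of privacy amplification by subsampling [11]. Subsampled acceptance tests appear in private MCMC [12]. What we add is the observation that (1) controls both the excess risk and the variance of a subsampled gradient, together with the resulting proof.

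## III. Preliminaries

Throughout, $\epsilon>0$, $0<\delta\le\frac12$, $0<\varsigma<1$ and $L_1>0$. The notation $\tilde O$ hides factors polylogarithmic in $N,d,T,1/\epsilon,1/\delta$ and $1/\varsigma$.

### A. Convex optimization

List the vertices $\pm e_j$ of $\mathcal C$ as $\hat e_1,\dots,\hat e_{2d}$. At $\theta\in\mathcal C$, the *score* of vertex $s$ is
$$\alpha_s=\langle\hat e_s,\nabla\mathcal L(\theta)\rangle=\frac1N\sum_{i=1}^N\xi_{is},\qquad \xi_{is}=\langle\mathbf X_i,\hat e_s\rangle\big(\langle\mathbf X_i,\theta\rangle-y_i\big)\in[-2,2].$$
Since the vertices come in opposite pairs, $\sum_s\alpha_s=0$. The Euclidean Lipschitz hypothesis of [1] is needed only through its consequence
$$\|\nabla\mathcal L(\theta)\|_\infty\le L_1\quad\text{for all }\theta\in\mathcal C.\tag{2}$$

### B. Quantum computation

Runtime counts queries and elementary operations. As in [1], arithmetic, exponentials and controlled rotations are treated as exact, at cost $\tilde O(1)$.

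**Proposition 1 (Amplitude amplification [13, Thm. 3 and Eq. (8)]).** *Suppose that measuring the output of a unitary circuit gives an accepting outcome with probability $p>0$. Without knowing $p$, one can sample the outcome conditioned on acceptance with an expected $O(1/\sqrt p)$ uses of the circuit and its inverse.*

The conditional law is exact, because each amplification step only rescales the accepting component of the state.

### C. Differential privacy

Two datasets are *neighbors* if they differ in one row. An algorithm is $(\epsilon,\delta)$-DP if
$$\Pr\nolimits_D[\mathcal O]\le e^\epsilon\Pr\nolimits_{D'}[\mathcal O]+\delta$$
for all neighbors $D,D'$ and all measurable sets $\mathcal O$ of outputs. As in [1], the running time is not part of the output.

**Proposition 2 (Hoeffding, Azuma; see [14]).**

1. *If $Z$ lies in an interval of length $\eta$, then $\mathbb Ee^{-Z}\le e^{-\mathbb EZ+\eta^2/8}$.*
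2. *If each of $Z_1,\dots,Z_n$ lies in an interval of length $\eta$ determined by the past, then for $a>0$,*
$$\Pr\Big[\sum_t\big(Z_t-\mathbb E[Z_t\mid\text{past}]\big)\ge a\Big]\le e^{-2a^2/(n\eta^2)}.$$

## IV. The runtime lower bound

We first explain why Theorem 1 must include the examination. This section is not used in its proof.

**Theorem 3.** *Let $0<L_1\le2$. Suppose that, on every dataset satisfying (2), a quantum algorithm outputs $\theta\in\mathcal C$ with $\mathcal L(\theta)-\mathcal L^*<L_1/16$ with probability at least $2/3$. Then it makes $\Omega(\sqrt d)$ expected queries on some such dataset.*

*Proof.* Put $a=L_1/2$. Let $\mathbf y$ be the all-ones vector. Let $\mathbf X$ equal $a$ in an unknown column $j$ and $0$ elsewhere. Then $\mathcal L(\theta)=\frac12(1-a\theta_j)^2$ satisfies (2) and is minimized at $e_j$. If $\theta_j\le\frac12$, then
$$\mathcal L(\theta)-\mathcal L^*=\tfrac a2(1-\theta_j)(2-a-a\theta_j)\ge\tfrac a8=\tfrac{L_1}{16}.$$
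So a successful output reveals $j$ as its only coordinate above $\frac12$.

A query to this dataset can be simulated by two queries to the indicator function of $\{j\}$. Stop the algorithm after six times its worst-case expected number of queries. By Markov's inequality it still finds $j$ with probability at least $\frac12$. Finding a unique marked item among $d$ with this probability takes $\Omega(\sqrt d)$ queries [15]. ∎

By Markov's inequality, Theorem 3 applies whenever $R_{\mathcal L}\le L_1/48$. Take $L_1=2$, $\epsilon=1$, $\delta=N^{-2}$ and $d=N^6$. Then utility $\tilde O(N^{-2/3})$ costs $\Omega(N^3)$ queries, even on noiseless data with a $1$-sparse solution. Hence the informal Theorem 1 of [1] is false if it is read as a claim about all datasets.

## V. Quantum private Lasso estimator

Each iteration of the estimator in [1] draws a vertex $s$ with probability proportional to $e^{-\tilde\alpha_s/\lambda_0}$, for some numbers $\tilde\alpha_s$ with $|\tilde\alpha_s-\alpha_s|\le\varsigma$. We keep its examination and update rule, and implement this draw more simply. Set
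$$\ell=\max\{\ln(1/\delta),\epsilon/3\},\qquad\lambda=\frac{8\sqrt{2T\ell}}{\epsilon N},\qquad u=\frac4{\lambda N}.$$
Thus $\lambda=\lambda_0$ whenever $\epsilon\le3\ln(1/\delta)$, and $\lambda\ge\lambda_0$ always. Remark 2 shows that some such correction is necessary for large $\epsilon$. Also set
$$x=\min\Big\{\frac12,\frac{\varsigma}{L_1},\frac{\lambda}{L_1}\Big\},\qquad b=\max\{1,\lfloor x/u\rfloor\},\qquad m=\lceil N/b\rceil.$$
Either $b=1$ or $bu\le x$. Split the rows into $m$ fixed blocks of size $b$, padding the last block with zero rows.

> **Algorithm 1: QDP Lasso estimator**
>
> 1. Abort unless (1) holds.
> 2. Choose $\theta^{(1)}\in\mathcal C$ with one nonzero entry, independently of $D$.
> 3. For $t=1,\dots,T-1$:
>    - A *trial* picks $s\in\{1,\dots,2d\}$ and one row $i_k$ from each block, uniformly and independently. With $\xi$ evaluated at $\theta^{(t)}$, it accepts with probability $\phi(\hat\alpha)$, where
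>    $$\hat\alpha=\frac bN\sum_{k=1}^m\xi_{i_ks},\qquad\phi(a)=\exp\Big(-\max\Big\{0,\ 1+\frac{a+L_1}{\lambda}\Big\}\Big).$$
>    - Use Proposition 1 to obtain the index $s_t$ of an accepted trial.
>    - Set $\theta^{(t+1)}=(1-\mu_t)\theta^{(t)}+\mu_t\hat e_{s_t}$, where $\mu_t=2/(t+2)$.
> 4. Output $\theta^{(T)}$.

As a circuit, a trial prepares a uniform superposition of its choices, computes $\hat\alpha$ reversibly, and rotates a flag qubit. Let $w_s=\mathbb E[\phi(\hat\alpha)\mid s]>0$. By Proposition 1, $s_t$ has exactly the law $w_s/\sum_rw_r$.

**Theorem 4 (Privacy guarantee).** *Algorithm 1 is $(\epsilon,\delta)$-DP for every $T$, whether or not the datasets satisfy (2).*

*Proof.* Steps 1 and 2 do not use the data, so fix $\theta^{(1)}$. Let $D,D'$ be neighbors.

*One iteration.* We claim that, at the same point $\theta\in\mathcal C$, their weights satisfy
$$|\ln(w_s/w'_s)|\le4u/3.\tag{3}$$
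The function $\ln\phi$ is $1/\lambda$-Lipschitz. If $b=1$, then $\hat\alpha=\alpha_s$ changes by at most $4/N$, which gives (3).

Otherwise $bu\le\frac12$. Let $B$ be the block containing the changed row, and condition on the choices in the other blocks. The acceptance probability is then $\frac1b\sum_{i\in B}f(\xi_{is})$. Here $f(\xi)=\phi(c+b\xi/N)$, with the same $c$ for both datasets. On $[-2,2]$ we have $\max f\le e^{bu}\min f$. Changing one row therefore moves this average by at most
$$\frac{e^{bu}-1}{b}\min f\le\frac{4u}3\min f,$$
since $e^z-1\le4z/3$ on $[0,\frac12]$. Both averages are at least $\min f$, so each is at most $1+4u/3$ times the other. Averaging over the other blocks proves (3).

*Composition.* Run the algorithm on $D$. Let $Z_t$ be the log-ratio of the probabilities of $s_t$ under $D$ and $D'$, given $s_1,\dots,s_{t-1}$. The normalizing sums do not depend on $s_t$. So, by (3), $Z_t$ lies in an interval of length $\eta=8u/3$ determined by the past, and
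$$T\eta^2=\frac{8\epsilon^2}{9\ell}.$$
Since $\mathbb E[e^{-Z_t}\mid\text{past}]=1$, the first part of Proposition 2 gives $\mathbb E[Z_t\mid\text{past}]\le\eta^2/8$. These conditional means sum to at most $\epsilon^2/(9\ell)\le\epsilon/3$. The second part then gives
$$\Pr\nolimits_D\Big[\sum_tZ_t>\epsilon\Big]\le\exp\Big(-\frac{2(2\epsilon/3)^2}{T\eta^2}\Big)=e^{-\ell}\le\delta.$$
Every sequence $(s_t)$ outside this event is at most $e^\epsilon$ times as likely under $D$ as under $D'$. The output is a function of that sequence. ∎

Next we check that the sampler has the accuracy specified in [1] and accepts often enough.

**Lemma 1.** *Assume (1) and (2). Then $w_s\propto e^{-\tilde\alpha_s/\lambda}$ for some numbers with $|\tilde\alpha_s-\alpha_s|\le\varsigma$, and a trial accepts with probability at least $e^{-2}\varsigma$.*

*Proof.* Fix $s$. By (2),
$$\frac1N\sum_i\xi_{is}^2\le\frac4N\|\mathbf X\hat e_s\|_2^2=2\big\langle\hat e_s,\nabla\mathcal L(\hat e_s)-\nabla\mathcal L(-\hat e_s)\big\rangle\le4L_1.$$
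The variable $Y=(\hat\alpha-\alpha_s)/\lambda$ is a sum of independent centered terms $Y_k$, one for each block. If $b=1$, they all vanish. Otherwise $|Y_k|\le bu\le x$, and
$$v:=\mathbb EY^2\le\frac{b}{\lambda^2N^2}\sum_i\xi_{is}^2\le\frac{buL_1}\lambda.$$
In both cases $|Y_k|\le\frac12$ and $v\le\min\{1,\varsigma/\lambda\}$.

Put $A=1+(\alpha_s+L_1)/\lambda\ge1$. Since $1+Y+Y^2>0$,
$$e^{-A-Y-Y^2}\le\phi(\hat\alpha)\le e^{-A-Y}.$$
Take expectations. On the left use Jensen's inequality. On the right use independence and $\mathbb Ee^{-Y_k}\le1+\mathbb EY_k^2$, which holds because $e^z\le1+z+z^2$ for $|z|\le1$. This gives
$$e^{-A-v}\le w_s\le e^{-A+v}.$$
Hence $\tilde\alpha_s:=-\lambda\ln w_s-\lambda-L_1$ is within $\lambda v\le\varsigma$ of $\alpha_s$.

Finally, $v\le1$, Jensen's inequality, $\sum_s\alpha_s=0$ and (1) give
$$\frac1{2d}\sum_sw_s\ge\frac1{2d}\sum_se^{-2-(\alpha_s+L_1)/\lambda}\ge e^{-2-L_1/\lambda}\ge e^{-2}\varsigma.\qquad∎$$

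**Theorem 5 (Utility and runtime).** *Assume (1) and (2). For every $T\ge1$, every output of Algorithm 1 satisfies*
$$\mathcal L(\theta^{(T)})-\mathcal L^*\le2L_1<2\lambda_0\ln(1/\varsigma).\tag{4}$$
*The runtime, both in expectation and with probability $1-o(1)$, is*
$$\tilde O\bigg(T^2\sqrt{\frac N\varsigma\Big(\frac1\varsigma+\frac1{\lambda_0}\Big)}\bigg).\tag{5}$$
*In particular, let $\tau=(N\epsilon)^{2/3}/\ln^{1/3}(1/\delta)$.*

1. *If $\varsigma<L_1$, the runtime is $\tilde O(T^2\sqrt N/\varsigma)$. If also $T=\lceil C_f^{2/3}\tau\rceil$ for a public number $C_f$ with $C_f^{2/3}\tau\ge1$, then $R_{\mathcal L}=\tilde O(C_f^{1/3}(N\epsilon)^{-2/3})$ and the runtime is $\tilde O(C_f^2N^{5/2}\epsilon^2/\varsigma)$.*
2. *If $\tau\ge1$, $T=\lceil\tau\rceil$ and $\varsigma=\Omega(1/T)$, then $R_{\mathcal L}=\tilde O((N\epsilon)^{-2/3})$ and the runtime is $\tilde O(N^{5/2}\epsilon^2)$.*

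*Proof. Utility bound.* Let $\theta^*$ be a minimizer. For every $\theta\in\mathcal C$, convexity and (2) give
$$\mathcal L(\theta)-\mathcal L^*\le\langle\nabla\mathcal L(\theta),\theta-\theta^*\rangle\le L_1\|\theta-\theta^*\|_1\le2L_1.$$
Together with (1), this is (4).

*Runtime.* The vector $\theta^{(t)}$ has at most $T$ nonzero entries, all known classically. So each $\xi_{is}$ costs $\tilde O(T)$, and a trial costs $\tilde O(mT)$. By Lemma 1 and Proposition 1, the total expected cost is $\tilde O(T^2m/\sqrt\varsigma)$.

Since $b\ge x/(2u)$ and $L_1/\lambda<\ln(1/\varsigma)$,
$$m\le1+\frac8{\lambda x}=\tilde O\Big(\frac1\varsigma+\frac1{\lambda_0}\Big).$$
Also $m\le N$. Bounding $m$ by the geometric mean of these two bounds gives (5) in expectation. By Markov's inequality, the runtime exceeds $\ln(Nd)$ times its mean with probability $o(1)$.

*The two cases.* If $T=\lceil C_f^{2/3}\tau\rceil$ and $C_f^{2/3}\tau\ge1$, then
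$$\lambda_0=8\sqrt{2T}\,\tau^{-3/2}=\Theta(C_f^{1/3}/\tau),\qquad T^3=O(C_f^2N^2\epsilon^2).$$
In case 1, $\varsigma<L_1$ and (1) imply $1/\lambda_0<\ln(1/\varsigma)/\varsigma$, so (5) is $\tilde O(T^2\sqrt N/\varsigma)$. In case 2, take $C_f=1$. Then $1/\lambda_0$ and $1/\varsigma$ are both $O(T)$, so (5) is $\tilde O(T^3\sqrt N)$. Both utility bounds follow from (4). ∎

Theorem 4 and case 2 prove Theorem 1. Case 1 gives the formal statement [1, Thm. 5], without its additive term $\varsigma+L_1$ and with a factor $T$ saved in the runtime. We use the value of $T$ from the proof in [1]. The statement there omits the factor $C_f^{2/3}$, and (4) and (5) hold for either choice. They also cover the case $T=1$ of [1, Remark 1].

**Remark 1.** The privacy proof in [1] concerns the error-free weights $e^{-|\alpha_s+2L_1|/\lambda}$. These satisfy (3), so our composition step covers them too. Our proof also avoids three shortcuts taken in [1]: assuming $\|\mathbf X\|_F\le1$, dropping the second-order term of the composition theorem, and counting about $\varsigma^{-4}$ repetitions as a constant.

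**Remark 2.** The value $\lambda_0$ does not give privacy for all $\epsilon$ and $T$. Take $N=d=1$, $\mathbf X=\frac12$, $y=\pm1$, $L_1=1$ and $\varsigma=\frac12$. Let $T$ be large, so that (1) holds, and use the error-free weights at $\lambda_0$. The sampled signs $\sigma_t$ satisfy $\mathbb E[y\sigma_t\mid\text{past}]\ge\tanh(1/(4\lambda_0))$, and
$$\tfrac12T(T+1)\,\theta^{(T)}=\theta^{(1)}+\sum_{t<T}(t+1)\sigma_t.$$
By Azuma's inequality, for large $T$ the sign of $\theta^{(T)}$ differs from $y$ with probability at most $e^{-c\epsilon^2/\ln(1/\delta)}$, where $c>0$ is absolute. Privacy forces this probability to be at least $(1-\delta)/(1+e^\epsilon)$ for one value of $y$. For fixed $\delta$ and large $\epsilon$, the two bounds conflict.

## VI. The estimator without the examination

For completeness, we match the dependence on $d$ in Theorem 3. The argument combines the analysis of [5], [16] with the sampler of [4]. It uses quantum minimum finding [17], which locates the least of $n$ values with probability at least $\frac12$, using $O(\sqrt n)$ evaluations and $\tilde O(\sqrt n)$ other gates.

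**Theorem 6.** *Let $\epsilon\le3\ln(1/\delta)$ and $\tau\ge1$. There is an $(\epsilon,\delta)$-DP quantum algorithm that, on every dataset, has $R_{\mathcal L}=\tilde O((N\epsilon)^{-2/3})$ and expected runtime $\tilde O(N^{5/3}\epsilon^{2/3}\sqrt d)$.*

*Proof.* Take $T=\lceil\tau\rceil$ and $b=1$, define $\lambda$ with $\delta/2$ in place of $\delta$, and omit Step 1. Put $\beta=\min\{1/T,\ \delta/(2+2e^\epsilon)\}$. In each iteration, run minimum finding on the scores $\lceil\log_2(T/\beta)\rceil$ times, and let $a$ be the least score found. Change the acceptance probability to $\min\{1,e^{-(\alpha_s-a)/\lambda}\}$.

*Runtime.* Maintain $\mathbf X\theta^{(t)}-\mathbf y$ classically, at cost $\tilde O(N)$ per iteration. One score then costs $\tilde O(N)$. Because $a$ is one of the scores, a trial accepts with probability at least $1/(2d)$. The total expected cost is $\tilde O(TN\sqrt d)$.

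*Privacy.* Except with probability $\beta$, every $a$ is the true minimum. So the output is within total variation distance $\beta$ of the output of the ideal process that samples from $p_s\propto e^{-\alpha_s/\lambda}$. The ideal weights satisfy (3), so that process is $(\epsilon,\delta/2)$-DP. Passing to the actual process adds at most $(1+e^\epsilon)\beta\le\delta/2$ to the second parameter.

*Utility.* In the ideal process $p_s\le e^{-(\alpha_s-a)/\lambda}$, so
$$\sum_sp_s(\alpha_s-a)\le\lambda\sum_sp_s\ln(1/p_s)\le\lambda\ln(2d).$$
Expanding the quadratic loss gives
$$\mathcal L\big(\theta+\mu(\hat e_s-\theta)\big)\le\mathcal L(\theta)+\mu\big(\alpha_s-\langle\nabla\mathcal L(\theta),\theta\rangle\big)+2\mu^2.$$
Also $a\le\langle\nabla\mathcal L(\theta),\theta^*\rangle$, so convexity gives $a-\langle\nabla\mathcal L(\theta),\theta\rangle\le\mathcal L^*-\mathcal L(\theta)$. Thus $h_t=\mathbb E\mathcal L(\theta^{(t)})-\mathcal L^*$ obeys
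$$h_{t+1}\le(1-\mu_t)h_t+\mu_t\lambda\ln(2d)+2\mu_t^2,\qquad h_1\le2.$$
Induction, using $(t+1)(t+3)\le(t+2)^2$, yields $h_t\le\lambda\ln(2d)+8/(t+2)$. Since $0\le\mathcal L\le2$ on $\mathcal C$, the actual process has
$$R_{\mathcal L}\le h_T+2\beta=\tilde O((N\epsilon)^{-2/3}).\qquad∎$$

## VII. Conclusion

The main theorem of [1] follows from one sensitivity bound, one variance bound and convexity. Its runtime is nearly independent of the dimension because the examination admits only losses that are almost constant on $\mathcal C$. By Theorem 3, no algorithm with $o(\sqrt d)$ queries improves on the bound $2L_1$ by more than a constant factor. On general datasets, the same privacy and utility are available with a $\sqrt d$ dependence, and this dependence is optimal.

## References

[1] Y. Du, M.-H. Hsieh, T. Liu, S. You, and D. Tao, "Quantum differentially private sparse regression learning," arXiv:2007.11921.

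[2] Y. Chen and R. de Wolf, "Quantum algorithms and lower bounds for linear regression with norm constraints," arXiv:2110.13086.

[3] M. Ozols, M. Roetteler, and J. Roland, "Quantum rejection sampling," *ITCS*, 2012.

[4] J. van Apeldoorn and A. Gilyén, "Quantum algorithms for zero-sum games," arXiv:1904.03180.

[5] K. Talwar, A. Thakurta, and L. Zhang, "Nearly optimal private LASSO," *NeurIPS*, 2015.

[6] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[7] E. Raff, A. Khanna, and F. Lu, "Scaling up differentially private LASSO regularized logistic regression via faster Frank-Wolfe iterations," arXiv:2310.19978.

[8] D. Durfee and R. Rogers, "Practical differentially private top-$k$ selection with pay-what-you-get composition," *NeurIPS*, 2019.

[9] J. Dong, D. Durfee, and R. Rogers, "Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity," arXiv:1909.13830.

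[10] M. Cesar and R. Rogers, "Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics," *ALT*, 2021. See also R. Rogers and T. Steinke, "A better privacy analysis of the exponential mechanism," DifferentialPrivacy.org, 2021.

[11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, vol. 40, 2011.

[12] M. Heikkilä, J. Jälkö, O. Dikmen, and A. Honkela, "Differentially private Markov chain Monte Carlo," arXiv:1901.10275.

[13] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, "Quantum amplitude amplification and estimation," arXiv:quant-ph/0005055.

[14] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

[15] C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, "Strengths and weaknesses of quantum computing," *SIAM J. Comput.*, vol. 26, 1997.

[16] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," *ICML*, 2013.

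[17] C. Dürr and P. Høyer, "A quantum algorithm for finding the minimum," arXiv:quant-ph/9607014.
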